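# Distributed Task Allocation under Unknown Target Motion: Tight Fuel Bounds for Integrator Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extra fuel a team of mobile agents needs to make up for not knowing how its targets will move. The agents are integrator chains of order $k\ge2$ with hard budgets on quadratic control effort, and they communicate without delay. The utility is monotone, submodular, bounded, and Lipschitz in the agents' positions. It can be evaluated at the present time and does not react to the agents. Let $\Lambda$ be the ratio of an agent's range to its sensing length. We give a randomized distributed policy that earns, in expectation, a $1-1/e$ fraction of the utility of the best clairvoyant trajectories, less $\varepsilon$ per agent and unit time. It uses $O(\varepsilon^{-(4k-1)}\log^{3k-1}(2+\Lambda/\varepsilon))$ times their fuel budget, for any number of agents and targets. The power of the logarithm is optimal: below it, every causal policy can be forced to earn almost nothing while a clairvoyant team earns almost everything. For a single agent the fraction is $1$, and the power of $\varepsilon$ is also optimal when $1/\varepsilon$ is at most a small power of $\Lambda$. Deterministic policies need a fuel factor polynomial in $\Lambda$.

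## I. Introduction

Teams of satellites and aerial vehicles are often asked to observe moving targets with a fixed supply of fuel. Their success is measured over the whole mission. Each decision changes both the positions from which later decisions are made and the fuel left for them.

Auction methods [2] and distributed greedy methods [3] give guarantees for a single allocation. Liu, Li, Jin and Tang [1] place a greedy allocation in a feedback loop with agent dynamics. Their algorithm, DGBA, is applied to double integrators with quadratic fuel costs and needs no model of the targets. Its performance bound concerns one time step, as do the bounds of the later energy-aware method [4].

Online submodular coordination [5], [6], [7] provides regret bounds over many steps. When the actions are motions, these bounds compare actions at the states that the algorithm actually visited. The comparison with an optimal policy in [8] therefore contains an extra term for the mismatch between the states that the two policies visit. Competitive control compares whole trajectories, but relies on convex costs [9]. Metrical task systems allow arbitrary costs, but movement there is instantaneous and is charged by distance [10], [11].

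These results leave open the question that motivates [1]: can a fuel-limited team that does not know its targets' motion compete, over the mission, with one that does? We answer it by resource augmentation [12]. The causal team receives $F$ times the fuel of the clairvoyant team, and we find the order of the least sufficient $F$. The contributions are as follows. They concern integrator chains of order $k\ge2$ under Assumption 1, which requires bounded Lipschitz utilities, non-reactive targets, and full current information.

1. *Mission-Level Guarantee:* The distributed multiscale bundles algorithm (DMBA) attains ratio $1-1/e$ against all clairvoyant trajectories, with additive error $\varepsilon$ and $F=O(\varepsilon^{-(4k-1)}\log^{3k-1}(2+\Lambda/\varepsilon))$. The budgets may differ between agents and hold on every run (Theorem 1).
2. *Matching Lower Bounds:* Any positive ratio with a smaller additive error requires $F=\Omega(\log^{3k-1}\Lambda)$. This holds for exponential observation utilities as in [1], with targets that have no more fuel than a clairvoyant agent. For one agent and $\Lambda^{-c}\le\varepsilon\le c$, the bounds also match in $\varepsilon$ (Theorem 2). For a double integrator the answer is $\Theta(\varepsilon^{-7}\log^5\Lambda)$.
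3. *Necessity of Randomization:* Every deterministic combination of allocation and guidance requires $F\ge\Lambda^{c}$ (Theorem 3).

Several ingredients come from earlier work. The weight dynamics are a variant of the conditional entropy dynamics of Coester and Lee [11], and are related to algorithmic chaining [13]. Quantized piecewise polynomial approximation goes back to [14]. The switching rule is Schlag's proportional imitation [15]. The local reward is the non-oblivious gradient of Filmus and Ward [16], used for teams in [6], [7]. Random signs on short epochs are a standard lower bound device for learning with few switches [17]. The work here lies in handling inertia and a hard quadratic budget at all scales at once, without losing a logarithm in either bound.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $x^+=\max\{x,0\}$, and $|A|$ is the measure of a set of times. The letters $C$ and $c$ denote large and small positive constants that depend only on $k$ and the dimension $d$. They may change from line to line.

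## II. Task Allocation Problems

Standard definitions and inequalities are collected in Appendix A.

### A. Problem Framework

**(1) Agent Dynamics:** Each agent $i\in\mathcal I=\{1,\dots,N\}$ has a given initial state and obeys

$$p_i^{(k)}(t)=u_i(t)\in\mathbb R^d,\qquad t\in[0,T],\tag{1}$$

where $k\ge2$ and $d\ge2$. Its *fuel* is $\int_0^T\|u_i\|^2dt$. Its coasting path, obtained with $u_i=0$, is $\bar p_i$.

**(2) Targets:** At time $t$ the targets determine a normalized, non-decreasing, submodular function $\mathcal O_t$ on the finite subsets of $\mathcal I\times\mathbb R^d$. The main example is the *observation utility*

$$\mathcal O_t(\Pi)=\sum_{j=1}^M\rho_j\Big[1-\prod_{(i,p)\in\Pi}\big(1-e^{-\lambda_j\|p-q_j(t)\|}\big)\Big],\tag{2}$$

where target $j$ has position $q_j(t)$ and priority $\rho_j$. This is the utility of [1] when an agent senses all targets around it, so that allocating an agent means choosing where it flies.

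**(3) Objective:** The mission utility per agent and unit time is

$$\mathcal U=\frac1{NT}\int_0^T\mathcal O_t\big(\{(i,p_i(t)):i\in\mathcal I\}\big)\,dt.$$

**(4) Constraints:** The *clairvoyant optimum* $\mathcal U^*$ is the supremum of $\mathcal U$ over all controls for which each agent $i$ uses fuel at most $E_i>0$ and stays within distance $D_i$ of $\bar p_i(t)$. Here

$$0<D_i\le(E_iT^{2k-1})^{1/2}.$$

With equality, the distance condition follows from the fuel condition, so the clairvoyant team is unconfined. Smaller values describe missions in a bounded region.

### B. Problem Definitions and Assumptions

**Assumption 1.**

(i) *Bounded utility:* $\mathcal O_t(\{(i,p)\})\le1$ for all $t,i,p$.

(ii) *Sensing length $1/\lambda$:* $\mathcal O_t$ is measurable in $t$, and $p\mapsto\mathcal O_t(\Pi\cup\{(i,p)\})$ is $\lambda$-Lipschitz whenever $\Pi$ contains no pair of agent $i$.

(iii) *Non-reactive targets:* The family $(\mathcal O_t)$ is fixed in advance, independently of the agents' random choices.

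(iv) *Current information:* The agents know $T,\lambda,E_i,D_i$. At time $t$ they can evaluate $\mathcal O_t$ on any set and broadcast to one another without delay.

Define the dimensionless range

$$\Lambda=\lambda\max_iD_i.$$

A policy is *causal* if its controls on $[0,t]$ depend only on the initial data, a random seed, and the history of the utilities and targets on $[0,t]$. It has *fuel factor* $F$ if agent $i$ uses fuel at most $FE_i$ on every run. No distance condition is imposed on it.

**Problem 1.** Given $\alpha$ and $\varepsilon$, find the least fuel factor with which a causal policy guarantees $\mathbb E\,\mathcal U\ge\alpha\,\mathcal U^*-\varepsilon$.

## III. A Distributed Multiscale Algorithm for Dynamic Task Allocation

Each agent subtracts its coasting path and works in its own units.

**Lemma 1.** Let $0<D\le(ET^{2k-1})^{1/2}$ and $Q\ge1$. There are units of time and length in which $T$ is a positive integer, $E=QT$, and $2\le D\le2^{k+1}\sqrt Q$.

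Given an accuracy parameter $\varepsilon\in(0,1)$, put

$$L=\lceil2\log_2(2+\Lambda/\varepsilon)\rceil,\qquad\eta=L/\varepsilon,\qquad s=8L^{3/2}/\varepsilon^2.$$

Agent $i$ applies Lemma 1 with $Q=L$. In its units $\lambda\le\Lambda$. We omit the index $i$ where possible.

**Bundles.** For $\ell=0,\dots,L-1$, divide $[0,T)$ into *level-$\ell$ blocks* of length $\tau_\ell=2^{-\ell}$. A *symbol* is a vector $z=(z^{[0]},\dots,z^{[2k-1]})\in(\mathbb Z^d)^{2k}$. On the level-$\ell$ block starting at $t_0$, it represents the polynomial

$$\varphi_\ell(z,t)=\tau_\ell^k\sum_{m=0}^{2k-1}z^{[m]}\Big(\frac{t-t_0}{\tau_\ell}\Big)^m.$$

A *bundle* is a sequence of symbols $w=(z_0,\dots,z_{L-1})$ whose penalty satisfies

$$\operatorname{pen}(w):=\frac\varepsilon L\sum_\ell\|z_\ell\|^2\le1.$$

It prescribes the position $P_w(t)=\sum_\ell\varphi_\ell(z_\ell,t)$. Write $w_{<\ell}=(z_0,\dots,z_{\ell-1})$ and $Z_\ell(w)=\sum_{m\ge\ell}2^{\ell-m}\|z_m\|$.

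**Weights.** For each proper prefix $v$ of a bundle, the agent keeps a probability distribution $\pi_v$ on the symbols that can follow $v$. These distributions define the law $\mu_t(w)=\prod_\ell\pi_{w_{<\ell}}(z_\ell)$. An *$\ell$-redraw* of $w$ keeps $w_{<\ell}$ and draws the remaining symbols from the current weights.

The agent also holds a current bundle $W(t)$, which is zero before time $0$. The following three phases run concurrently.

**Algorithm 1: Distributed Multiscale Bundles Algorithm (DMBA)**

**Phase I: Communication.** Each agent broadcasts the law of its prescribed position under $\mu_t$. Let $\Pi_\zeta$ be the random set that contains each agent independently with probability $\zeta$, at a position drawn from that law. Let $\Pi_\zeta^{-i}$ be this set without agent $i$. The local reward is

$$r_i(t,p)=\int_0^1e^{\zeta-1}\,\mathbb E\big[\mathcal O_t(\Pi_\zeta^{-i}\cup\{(i,p)\})-\mathcal O_t(\Pi_\zeta^{-i})\big]\,d\zeta.\tag{3}$$

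The score of a bundle is $R_w=r_i(t,P_w(t))-\operatorname{pen}(w)$. The score of a proper prefix is $R_v=\sum_z\pi_v(z)R_{vz}$. All scores lie in $[-1,1]$.

**Phase II: Assignment.**

1. At the start of each level-$\ell$ block, reset $\pi_v(z)\propto e^{-\|z\|^2}$ for every prefix $v$ of length $\ell$. Within the block, let
$$\dot\pi_v(z)=\frac\eta{\tau_\ell}\,\pi_v(z)\,(R_{vz}-R_v).\tag{4}$$
2. *Scheduled switch.* Whenever a block starts, let $\ell$ be the smallest level at which one starts. After the resets, replace $W$ by an $\ell$-redraw. Put $y=1$ for this switch.
3. *Voluntary switch.* For each $\ell$, run a Poisson clock of rate $2\eta/\tau_\ell$. When it rings and $W=w$, take an $\ell$-redraw $w'$ and accept it with probability $G_\ell(w,w')/2$, where
$$G_\ell(w,w')=(R_{w'_{<\ell+1}}-R_{w_{<\ell+1}})^+.$$
For this switch put $y=y(w)=1+\omega(w)/\sqrt L$. Here $\omega(w)=\sum_m\mathbb E\,G_m(w,w^m)$, with $w^m$ an $m$-redraw of $w$.

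**Phase III: Implementation.**

4. Give a level-$\ell$ switch from $w$ to $w'$ the time allowance
$$\theta=\frac{\tau_\ell}s\big(Z_\ell(w)+Z_\ell(w')+y\big).\tag{5}$$
5. Apply $u=P_W^{(k)}+\tilde u$, where the derivative is taken between switches and $\tilde u=0$ outside *maneuvers*. A maneuver of duration $S$ applies, in open loop, the minimum-fuel correction that would bring the tracking error at its start to zero in time $S$. This error consists of $p-P_W$ and its first $k-1$ derivatives.
6. A switch that occurs outside a maneuver starts one of duration $\theta$. If switches with allowances $\theta_j$ occur during a maneuver of duration $S$, it is followed by one of duration $S/2+\sum_j\theta_j$.
7. If the fuel used reaches $FE_i$, where $F=CL^{3k-1}\varepsilon^{-(4k-1)}$, coast from then on. Phases I and II continue.

**Remark 1.** The penalty and the allowance work together. A large switch is carried out slowly, so that its fuel cost does not grow with its size. The longer transit is paid for by the penalty, which is subtracted from the scores but not from the real utility.

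## IV. Performance Guarantee of DMBA

All proofs are in Appendix B.

### A. Performance Analysis of DMBA

**Lemma 2.** The weights and the rewards $r_i$ are deterministic, causal functions of $(\mathcal O_t)$. The bundles of different agents are independent, and $W(t)$ has law $\mu_t$.

**Lemma 3.** Let $p^*$ be a feasible clairvoyant path of agent $i$. Let $A=\{t:p_i(t)\ne P_{W(t)}(t)\}$. Then

$$\mathbb E\int_0^Tr_i\big(t,P_{W(t)}(t)\big)dt-\mathbb E|A|\ \ge\ \int_0^Tr_i(t,p^*(t))\,dt-C\varepsilon T.$$

Summing over the agents gives the main guarantee.

**Theorem 1 (Sufficient Fuel).** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. DMBA with accuracy parameter $c\varepsilon$ is causal, has fuel factor

$$F\le C\,\frac{\log^{3k-1}(2+\Lambda/\varepsilon)}{\varepsilon^{4k-1}},$$

and satisfies $\mathbb E\,\mathcal U\ge(1-1/e)\,\mathcal U^*-\varepsilon$. If $N=1$, it satisfies $\mathbb E\,\mathcal U\ge\mathcal U^*-\varepsilon$.

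### B. Lower Bounds for All Causal Policies

Fix any $N,T,\lambda$ and any admissible common values $E_i=E$ and $D_i=D$. Call a scenario *simple* if it satisfies Assumption 1 and the following conditions:

- The agents start at rest.
- The utility is (2), with $\lambda_j=\lambda$ and equal constant priorities.
- There are at most $N\Lambda$ targets, each obeying (1) with fuel at most $E$.

**Theorem 2 (Necessary Fuel).** Consider any causal randomized policy with fuel factor $F$.

(a) For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$, depending only on $\varepsilon,k,d$, with the following property. If $\Lambda\ge1/c_\varepsilon$ and $F\le c_\varepsilon\log^{3k-1}\Lambda$, then some simple scenario has

$$\mathcal U^*\ge1-\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathcal U\le\varepsilon.$$

(b) If $\Lambda\ge C$, $\Lambda^{-c}\le\varepsilon\le c$ and $F\le c\,\varepsilon^{-(4k-1)}\log^{3k-1}\Lambda$, then some simple scenario has $\mathbb E\,\mathcal U<\mathcal U^*-\varepsilon$.

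Together, Theorems 1 and 2 answer Problem 1 in two regimes.

**Corollary 1.** Let Assumption 1 hold and let $\Lambda$ be large. For fixed $0<\varepsilon<\alpha\le1-1/e$, the least worst-case fuel factor is $\Theta(\log^{3k-1}\Lambda)$, uniformly in $N$. For $N=1$, $\alpha=1$ and $\Lambda^{-c}\le\varepsilon\le c$, it is $\Theta(\varepsilon^{-(4k-1)}\log^{3k-1}\Lambda)$.

**Theorem 3 (Deterministic Policies).** If $\Lambda\ge C$, then for every causal deterministic policy with $F\le\Lambda^c$, some simple scenario has $\mathcal U^*\ge1-\Lambda^{-c}$ and $\mathcal U\le\Lambda^{-c}$.

**Remark 2.** The exponents have a short explanation. The clairvoyant agent can spread its fuel over $L$ scales. Learning at all of them requires the rate $\eta=L/\varepsilon$. The score differences at the different scales are orthogonal, so the total switching intensity is $\eta\sqrt L$. Spending only a fraction $\varepsilon$ of the time in transit then requires a speedup $s\approx L^{3/2}/\varepsilon^2$. The resulting fuel factor is $\varepsilon s^{2k}/L$.

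### C. Computational Complexity Analysis of DMBA

**Theorem 4 (Complexity).** With accuracy parameter $\varepsilon$, each agent stores $K\le(2+\Lambda/\varepsilon)^{C\log(2/\varepsilon)}$ weights. For the utility (2), its message consists of $M$ numbers, and one evaluation of the right-hand sides of (4) takes $O(M(K+N^2))$ arithmetic and elementary function operations.

## V. Application to Satellite Observation

Take $k=2$ and the utility (2), as in the satellite scenario of [1]. Divide the priorities by a known upper bound on the utility of a single satellite. Then Assumption 1(i) holds, and (ii) holds with $\lambda=\max_j\lambda_j$ for arbitrary measurable target paths.

Satellite $i$ broadcasts its expected detection probabilities $m_{ij}$, which are the means of $e^{-\lambda_j\|P_w(t)-q_j(t)\|}$ under its law $\mu_t$. The local reward (3) becomes

$$r_i(t,p)=\sum_j\rho_je^{-\lambda_j\|p-q_j(t)\|}\int_0^1e^{\zeta-1}\prod_{i'\ne i}(1-\zeta m_{i'j})\,d\zeta.\tag{6}$$

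Each maneuver is the minimum-effort transfer used in [1], applied to the tracking error.

For an unconfined mission, $\Lambda=\lambda(T^3\max_iE_i)^{1/2}$. At fixed accuracy, a fuel factor of order $\log^5\Lambda$ is then sufficient and, in the worst case, necessary. If the satellites start at rest and the clairvoyant team stays in a region of diameter $D$, then $\Lambda\le\lambda D$. In that case the fuel factor is bounded independently of the length of the mission.

## VI. Conclusion

For integrator chains under Assumption 1, a fuel factor of order $\log^{3k-1}\Lambda$ is necessary and sufficient to compete with a clairvoyant team, up to a small additive error. Deterministic policies need exponentially more.

The constants have not been optimized, and DMBA as stated is too large for onboard use. We do not claim that $1-1/e$ is the best ratio for teams, or that the power of $\varepsilon$ is optimal at that ratio. Reactive targets, communication delays and partial observation remain open.

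## Appendix

### A. Preliminaries

A set function $f$ is *normalized* if $f(\emptyset)=0$, and *non-decreasing* if $f(\Pi)\le f(\Pi')$ whenever $\Pi\subseteq\Pi'$. It is *submodular* if the gain $f(\Pi\cup\{e\})-f(\Pi)$ is non-increasing over sets $\Pi$ that do not contain $e$.

Suppose the derivatives of $f$ of orders $0,\dots,k-1$ vanish at the left end of an interval $I$. Taylor's formula and Cauchy–Schwarz give

$$\sup_I\|f^{(m)}\|\le|I|^{k-m-1/2}\,\|f^{(k)}\|_{L^2(I)},\qquad0\le m<k.\tag{7}$$

We also use the following form of the Remez inequality [18]. If a real polynomial of degree at most $n$ is bounded by $1$ in absolute value on a subset of $I$ of measure $\beta|I|$, then it is bounded by $(4/\beta)^n$ on $I$.

### B. Proofs

#### 1) Proof of Lemma 1

Put $a=(E/(QT))^{1/2}$ and $m=\lceil T(2a/D)^{1/k}\rceil$. Take $T/m$ as the unit of time and $a(T/m)^k$ as the unit of length. The horizon becomes $m$ and the budget becomes $Qm$.

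The unit of length is at most $D/2$. If $m=1$, it equals $(ET^{2k-1}/Q)^{1/2}\ge D/\sqrt Q$. If $m\ge2$, then $m\le2T(2a/D)^{1/k}$, so it is at least $2^{-k-1}D$. ∎

#### 2) Proof of Lemma 2

Between resets, (4) for all agents is a finite system of differential equations. It is polynomial in the weights, has bounded measurable coefficients, and preserves the probability simplices. Its solution is therefore unique and causal. It does not involve the sampled bundles, so these are independent across agents.

Suppose $W(t)$ has law $\mu_t$. Fix $w$ and write $v=w_{<\ell}$. The net probability flow into $w$ from voluntary switches of level $\ell$ is

$$\frac\eta{\tau_\ell}\mu_t(w)\sum_z\pi_v(z)\big[(R_{vz_\ell}-R_{vz})^+-(R_{vz}-R_{vz_\ell})^+\big]=\frac\eta{\tau_\ell}\mu_t(w)(R_{vz_\ell}-R_v).$$

By (4), the sum over $\ell$ is $\dot\mu_t(w)$. Thus $\mu_t$ solves the forward equation of the chain. A scheduled switch redraws exactly the symbols whose weights were reset, so it also preserves the claim. ∎

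#### 3) Proof of Lemma 3

Write $r=r_i$. This function takes values in $[0,1]$ and is $\lambda$-Lipschitz in $p$. Recall that $E=LT$, $D\le C\sqrt L$ and $\lambda\le\Lambda$.

**Step 1: Encoding the clairvoyant path.** Let $u^*=(p^*)^{(k)}$. On each level-$\ell$ block, let $H_\ell$ be the polynomial of degree less than $2k$ that matches $p^*$ and its first $k-1$ derivatives at both ends.

Integrating by parts $k$ times shows that $u_\ell=H_\ell^{(k)}$ is the $L^2$ projection of $u^*$ onto the level-$\ell$ piecewise polynomials of degree less than $k$. These spaces are nested, so

$$\sum_{\ell\ge1}\|u_\ell-u_{\ell-1}\|_{L^2}^2\le E.\tag{8}$$

Put $f_{-1}=0$. On each level-$\ell$ block, write $H_\ell-f_{\ell-1}=\varphi_\ell(z,\cdot)$ with a real vector $z$, and round $z$ to a symbol $z_\ell^*$. Put $f_\ell=f_{\ell-1}+\varphi_\ell(z_\ell^*,\cdot)$.

The norms $\|z\|$ and $\tau_\ell^{-k}\sup\|\varphi_\ell(z,\cdot)\|$ are equivalent. Hence $\|H_\ell-f_\ell\|\le C\tau_\ell^k$ everywhere. Now apply (7) to $H_\ell-H_{\ell-1}$ and to $p^*-H_0$. On a block $I$ with parent block $I'$, this gives

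$$\|z_\ell^*\|\le C+C\tau_\ell^{-1/2}\|u_\ell-u_{\ell-1}\|_{L^2(I')}\quad(\ell\ge1),$$

$$\|z_0^*\|\le C\big(D+\|u^*\|_{L^2(I)}\big).$$

By (8), we obtain

$$\int_0^T\frac\varepsilon L\sum_\ell\|z_\ell^*(t)\|^2dt\le\frac{C\varepsilon}L(LT+D^2T+E)\le C\varepsilon T.\tag{9}$$

Applying (7) to $p^*-H_{L-1}$ and summing over blocks also gives

$$\lambda\int_0^T\|p^*-f_{L-1}\|\,dt\le C\Lambda2^{-L}\big(T+\sqrt{TE}\big)\le C\varepsilon T.$$

At each time, replace by zero the first symbol at which the accumulated penalty exceeds $1$, together with all later symbols. The result is a bundle $w^*(t)$ whose symbol at level $\ell$ is still constant on level-$\ell$ blocks. By (9), this changes the sequence only on a set of times of measure at most $C\varepsilon T$. Consequently,

$$\int_0^TR_{w^*(t)}\,dt\ge\int_0^Tr(t,p^*)\,dt-C\varepsilon T.\tag{10}$$

**Step 2: Learning.** Let $v$ have length $\ell$, and let $I$ be a level-$\ell$ block. The weight $\pi_v(z)$ starts at no less than $e^{-\|z\|^2-C}$ and never exceeds $1$. Integrating its logarithmic derivative in (4) gives

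$$\int_I(R_{vz}-R_v)\,dt\le\frac{\varepsilon\tau_\ell}L(\|z\|^2+C).$$

Apply this on every block, with $vz$ the corresponding prefix of $w^*$, and sum. The integrands telescope to $R_{w^*(t)}-R_\emptyset$. By (9), the right-hand sides add up to at most $C\varepsilon T$.

Put $\kappa(t)=\mathbb E\operatorname{pen}(W(t))$. By Lemma 2, $R_\emptyset=\mathbb E\,r(t,P_W)-\kappa(t)$. Combining this with (10),

$$\mathbb E\int_0^Tr(t,P_W)\,dt\ge\int_0^Tr(t,p^*)\,dt+\int_0^T\kappa(t)\,dt-C\varepsilon T.\tag{11}$$

It remains to prove that $\mathbb E|A|\le\int\kappa+C\varepsilon T$. Until the end of Step 5, we run the algorithm without its fuel cutoff.

**Step 3: Maneuvers.** For a state $e=(e_0,\dots,e_{k-1})$ define

$$\|e\|_S^2=\sum_{m<k}\|e_m\|^2S^{2m+1-2k}.$$

The substitution $p(t)=S^{k-1/2}x(t/S)$ reduces the following two facts to the case $S=1$. Steering $e$ to zero in time $S$ costs at most $C\|e\|_S^2$. Coasting for a time at most $2S$ multiplies $\|e\|_S$ by at most $C$.

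Let switch $j$ have allowance $\theta_j$, and let it change the state of $P_W$ by $\Delta_j$. By linearity, the error at the end of a maneuver of duration $S$ is the sum of the vectors $-\Delta_j$ that arose during it, each having coasted for time at most $S$.

The next maneuver has duration $S'=S/2+\sum_j\theta_j$. Since $\|\Delta_j\|_{S'}\le(\theta_j/S')^{1/2}\|\Delta_j\|_{\theta_j}$, Cauchy–Schwarz bounds its cost by $C\sum_j\|\Delta_j\|_{\theta_j}^2$. The same bound holds for a maneuver started by a single switch. The error is zero outside maneuvers. Summing durations and costs over the mission gives

$$|A|\le2\sum_j\theta_j,\qquad\int_0^T\|\tilde u\|^2dt\le C\sum_j\|\Delta_j\|_{\theta_j}^2.\tag{12}$$

**Step 4: Time in transit.** Young's convolution inequality gives

$$\sum_\ell Z_\ell(w)^2\le\frac{4L}\varepsilon\operatorname{pen}(w).\tag{13}$$

There are at most $T/\tau_\ell$ scheduled switches of level $\ell$. Their allowances therefore add up to at most $5LT\sqrt{L/\varepsilon}/s\le\varepsilon T$.

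For voluntary switches, fix $t$. Let $W^\ell$ be an $\ell$-redraw of $W$, which also has law $\mu_t$, and write $G_\ell=G_\ell(W,W^\ell)$.

The sequence $R_{W_{<\ell}}$, $\ell=0,\dots,L$, is a martingale with values in $[-1,1]$. Given $W_{<\ell}$, the two scores compared in $G_\ell$ are independent and identically distributed. Hence $\mathbb E\,G_\ell^2$ is the mean square of the corresponding martingale increment. It follows that

$$\sum_\ell\mathbb E\,G_\ell^2\le1,\qquad\mathbb E\,\omega(W)^2\le L,\qquad\mathbb E\,y(W)^2\le4.\tag{14}$$

By (5), Cauchy–Schwarz, (13) and (14), voluntary allowances accrue at the expected rate

$$\begin{aligned}\frac\eta s\sum_\ell\mathbb E\big[G_\ell\big(Z_\ell(W)+Z_\ell(W^\ell)+y(W)\big)\big]&\le\frac\eta s\Big(4\sqrt{L\kappa/\varepsilon}+2\sqrt L\Big)\\&=\frac{\sqrt{\varepsilon\kappa}}2+\frac\varepsilon4\ \le\ \frac\kappa4+\frac\varepsilon2.\end{aligned}$$

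By (12), $\mathbb E|A|\le\frac12\int\kappa+3\varepsilon T$.

**Step 5: Fuel.** Consider a level-$\ell$ switch from $w$ to $w'$, and put $Z=Z_\ell(w)+Z_\ell(w')$. Only the terms of level at least $\ell$ can jump. Thus the jump in the $m$th derivative is at most $C\tau_\ell^{k-m}Z$ for $m<k$.

Since $\omega\le2L$, (13) gives $1\le Z+y\le7\sqrt{L/\varepsilon}\le s$. Therefore

$$\|\Delta\|_\theta^2\le C\tau_\ell Z^2\Big(\frac s{Z+y}\Big)^{2k-1}\le Cs^{2k-1}\frac{\tau_\ell}y.\tag{15}$$

The last inequality uses $k\ge2$.

The sum of $\tau_\ell/y$ over scheduled switches is at most $LT$. Let $Y$ be the same sum over voluntary switches. Its compensator grows at rate $\eta\,\omega(W)/y(W)\le\eta\sqrt L$. On every run, the compensator is thus at most $Y_0=L^{3/2}T/\varepsilon$.

The increments of $Y$ are at most $1$, so the compensated sum has variance at most $Y_0$. By Chebyshev's inequality, $\mathbb P(Y>2Y_0)\le1/Y_0\le\varepsilon$.

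Finally, $\|P_w^{(k)}\|^2\le C(\sum_\ell\|z_\ell\|)^2\le CL^2/\varepsilon$. By (12) and (15), with probability at least $1-\varepsilon$ the total fuel is at most

$$CL^2T/\varepsilon+Cs^{2k-1}Y_0\le CL^{3k-1}\varepsilon^{-(4k-1)}E.$$

With a large enough constant in $F$, the cutoff acts with probability at most $\varepsilon$. It adds at most $\varepsilon T$ to $\mathbb E|A|$. Together with (11), this proves the lemma. ∎

#### 4) Proof of Theorem 1

Fix feasible clairvoyant paths $p_i^*$ and a time $t$. Let $\Pi^*$ be their configuration, let $P_i$ be the prescribed position of agent $i$, and put $f(\zeta)=\mathbb E\,\mathcal O_t(\Pi_\zeta)$. Submodularity and monotonicity give

$$\sum_ir_i(t,p_i^*)\ge\int_0^1e^{\zeta-1}\big(\mathcal O_t(\Pi^*)-f(\zeta)\big)\,d\zeta.$$

By independence, $\sum_i\mathbb E\,r_i(t,P_i)=\int_0^1e^{\zeta-1}f'(\zeta)\,d\zeta$. Since $\int_0^1e^{\zeta-1}(f+f')\,d\zeta=f(1)$, we obtain

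$$f(1)\ge(1-1/e)\,\mathcal O_t(\Pi^*)+\sum_i\big(\mathbb E\,r_i(t,P_i)-r_i(t,p_i^*)\big).$$

By Lemma 2, $f(1)$ is the expected utility of the prescribed configuration. Each agent that is away from its prescribed position lowers the utility by at most $1$. Integrate over $t$ and apply Lemma 3, whose statement does not depend on the unit of time. This gives $\mathbb E\,\mathcal U\ge(1-1/e)\,\mathcal U^*-C\varepsilon$.

If $N=1$, then $r_1(t,p)=(1-1/e)\,\mathcal O_t(\{(1,p)\})$. Dividing Lemma 3 by $1-1/e$ gives $\mathbb E\,\mathcal U\ge\mathcal U^*-C\varepsilon$.

The cutoff enforces the fuel bound. Rescaling $\varepsilon$ completes the proof. ∎

#### 5) A Construction of Simple Scenarios

The symbols $L$ and $\tau_\ell$ are redefined for the lower bounds. Assume that $\Lambda$ is large, and put

$$\Gamma=\lfloor\Lambda^{1/(7k^2)}\rfloor,\qquad B=256,\qquad L=\lfloor\log_B\Gamma\rfloor.$$

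Apply Lemma 1 with $Q=C_0L$, where $C_0$ is fixed in part 6. Then $\lambda\ge c\Lambda/\sqrt L$, so

$$r_0:=\frac{4\ln\Gamma}\lambda\le\Gamma^{-6k^2}.$$

We consider fuel factors $F\le\Gamma$, so that each agent uses fuel at most $\Gamma^2T$. We first describe one agent, which starts at rest at the origin. Let $x(t)$ be its first coordinate.

A *site system* consists of the following data:

- A division of $[0,T]$ into *slots* of equal length $h\ge\Gamma^{-4}$.
- At most $\Gamma$ scalar paths $\xi_b$, called *sites*, each with fuel at most $E-T$. They must be pairwise at least $\Gamma^{-3k}$ apart at all times that are at least $h/\Gamma$ from the slot boundaries.
- Values $g_b(t)\in[0,1]$ that are constant on each slot.

The *core* of a slot consists of its times that are at least $2h/\Gamma$ from its ends. Put $\nu=\Gamma^{-3k-1}$. The agent is *docked* at $b$ at a core time $t$ if

$$|x^{(m)}(t)-\xi_b^{(m)}(t)|\le\nu\qquad\text{for }0\le m<k.$$

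Its *label* $b(t)$ is the site of its latest docking at or before $t$, or a fixed default site if there is none. The sets of docking times of different sites are disjoint and compact. Hence the label changes finitely often.

**Lemma 4.** Every site system is realized by a simple scenario with the following properties.

(i) The target paths up to the start of a slot depend only on the sites and the values in earlier slots.

(ii) At core times, the position $(\xi_b,0,\dots,0)$ earns at least $g_b-C/\Gamma$.

(iii) Any agent with fuel at most $\Gamma^2T$ earns in total at most

$$\int_{\text{docked}}g_{b(t)}(t)\,dt+CT/\Gamma.$$

*Proof.* Give each site $\Gamma$ targets of priority $\rho=1/(\Gamma+2)$. Their first coordinate is always $\xi_b(t)$. Number all targets $j=1,\dots,M$, where $M\le\Gamma^2$. Target $j$ is *parked* when its second coordinate is $jr_0$. All further coordinates are zero.

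All targets are parked within $h/\Gamma$ of each slot boundary. In each slot, $\lfloor\Gamma g_b\rfloor$ targets of site $b$ move to the first axis for the duration of the core, and the others stay parked. Each move is a smooth ramp of duration $h/\Gamma$. Its $k$th derivative is at most $C\Gamma^{2+5k}r_0\le1$. Every target thus uses fuel at most $E$, and (i) holds.

At any position, the targets at distance at least $r_0/2$ contribute at most $M\rho\Gamma^{-2}\le\rho$ in total. The closer targets include at most one parked target. When some targets are not parked, the sites are separated, so all closer targets belong to one site. The single-agent utility is therefore at most $(\Gamma+1)\rho=1-\rho$.

At a core time, the utility is at most $g_b+C/\Gamma$ if $|x-\xi_b|\le r_0$. It is at most $\rho$ if there is no such $b$. Property (ii) is immediate.

For (iii), it remains to show that passing a site without docking takes little time. Fix $b$ and put $f=x-\xi_b$, so that $\int(f^{(k)})^2\le4\Gamma^2T$. Divide $[0,T]$ into intervals of length $\delta=\Gamma^{-5k-2}$, and note that $r_0\le\delta^k$.

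The intervals $I$ with $\int_I(f^{(k)})^2>\Gamma^4\delta$ have total length at most $4T/\Gamma^2$. On any other interval, let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at the left end. By (7), $|f^{(m)}-P^{(m)}|\le\Gamma^2\delta^{k-m}$ for $m<k$.

Suppose that $|f|\le r_0$ on at least a fraction $\Gamma^{-2}$ of this interval. Then $|P|\le2\Gamma^2\delta^k$ on that subset, and the Remez inequality gives $\sup_I|P|\le C\Gamma^{2k}\delta^k$. Equivalence of norms on polynomials now yields

$$\sup_I|f^{(m)}|\le C\Gamma^{2k}\delta^{k-m}\le\nu\qquad(m<k).$$

So the agent is docked at $b$ at every core time of the interval.

Hence the core times at which $|f|\le r_0$ without docking at $b$ have measure at most $5T/\Gamma^2$. Sum over the sites and add the non-core times, which have measure $4T/\Gamma$. This proves (iii). ∎

**Teams.** For $N$ agents, use $N$ translated copies of the construction. Place them so far apart that other copies contribute at most $\rho$ at every position an agent can reach, and all but the nearest copy contribute at most $\rho$ at any position. Then Assumption 1(i) holds.

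The causal team earns at most the sum of its single-agent utilities. The clairvoyant team earns at least the sum of what each agent earns from its own copy. It therefore suffices to bound each agent separately.

**Transits.** A label change at time $t''$, other than a first docking, ends a *transit* $(t',t'')$, where $t'$ is the last docking time at the previous site. Transits are disjoint and contain no docked times.

**Lemma 5.** Consider transits indexed by $j$. Suppose that at the end of transit $j$ its two sites are at least $(a_j/2)^k$ apart, where $\Gamma^{-2}\le a_j\le1$. Let $\vartheta T$ be the total undocked time, and put $\Psi=1+(x^{(k)})^2+\max_b(\xi_b^{(k)})^2$. Then

$$\sum_ja_j\le C\,(\vartheta T)^{1-\frac1{2k}}\Big(\int_0^T\Psi\,dt\Big)^{\frac1{2k}}.$$

*Proof.* Let transit $j$ have duration $\theta_j$ and leave site $b$. We claim that

$$a_j^{2k}\le C\theta_j^{2k-1}\int_{t'}^{t''}\Psi\,dt.$$

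If $\theta_j\ge a_j$, this follows from $\Psi\ge1$. Otherwise $\theta_j\le1$. Applying Taylor's formula and (7) to $f=x-\xi_b$ gives

$$(a_j/2)^k-\nu\le|f(t'')|\le k\nu+\theta_j^{k-1/2}\|f^{(k)}\|_{L^2(t',t'')}.$$

Since $(k+1)\nu\le\frac12(a_j/2)^k$, the claim follows. Take $2k$th roots, sum, and apply Hölder's inequality. ∎

#### 6) Proof of Theorem 2

**Step 1: Sites.** For $\ell=0,\dots,L-1$, use blocks of length $\tau_\ell=B^{-\ell}$. Define

$$\psi(t)=|\sin\pi t|^{k-1/4},\qquad A_\ell(t)=\tau_\ell^k\,\psi(t/\tau_\ell),\qquad\xi_b=\sum_\ell b_\ell A_\ell,$$

where $b\in\{-1,1\}^L$. There are $2^L\le\Gamma$ sites.

From $|\sin B\phi|\le B|\sin\phi|$ we get $A_{\ell+1}\le B^{-1/4}A_\ell=A_\ell/4$ at all times. If $b$ and $b'$ first differ at level $m$, their sites are therefore at least $\frac43A_m$ apart. In particular,

$$|\xi_b(t)-\xi_{b'}(t)|\ge A_\ell(t)\qquad\text{whenever }b_\ell\ne b'_\ell.\tag{16}$$

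Now allow each sign $b_\ell$ to change from one level-$\ell$ block to the next. We show that the path $\sum_\ell b_\ell(t)A_\ell(t)$ is feasible for the clairvoyant agent. The derivatives of $\psi$ of order less than $k$ vanish at the integers. Hence the path obeys (1) and starts at rest. It stays within $4/3\le D$ of the origin.

Its control is $\sum_\ell f_\ell$, where $f_\ell=b_\ell(t)\psi^{(k)}(t/\tau_\ell)$. At distance $\delta$ from the integers,

$$|\psi^{(k)}|\le C\delta^{-1/4},\qquad|\psi^{(k+1)}|\le C\delta^{-5/4}.$$

So $\|f_\ell\|_{L^2}^2\le CT$. Moreover, the squared $L^2[0,1]$ distance between $\psi^{(k)}$ and its averages on cells of length $\delta$ is at most $C\delta^{1/2}(1+\sum_{j\ge1}j^{-5/2})$.

For $m>\ell$, the function $f_m$ has mean zero on every level-$m$ block. Thus $|\langle f_\ell,f_m\rangle|\le CTB^{-(m-\ell)/4}$. The fuel of the path is at most $C_1LT$ for a constant $C_1$. Set $C_0=C_1+1$, so that these paths, including the sites, use fuel at most $E-T$.

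**Step 2: Values.** Let $n\le\Gamma$ be a multiple of $4$. Divide each level-$\ell$ block into $n$ equal *epochs*. The slots are the epochs of level $L-1$, so $h\ge\Gamma^{-2}$. At times that are at least $h/\Gamma$ from the slot boundaries, $A_{L-1}\ge\Gamma^{-3k}$. By (16), the sites are separated as required.

Level $\ell$ is *active* in the middle half of each of its blocks. There, $A_\ell\ge(\tau_\ell/2)^k$. On each active level-$\ell$ epoch, let $\sigma_\ell(t)$ be an independent uniform sign. Elsewhere let $\sigma_\ell(t)=0$.

Choose a non-decreasing, $L^{-1/2}$-Lipschitz function $g:\mathbb R\to[g_0,1]$, where $g_0\ge0$. Set

$$g_b(t)=g\Big(\sum_\ell\sigma_\ell(t)b_\ell\Big).$$

For uniform $t$, the activity of level $\ell$ is determined by the $(\ell+1)$th fractional base-$B$ digit of $t$. Hence the number $K'$ of active levels is binomial with parameters $L$ and $1/2$. Let $X_\beta$ be a sum of $K'$ independent signs of mean $\beta$, and put $\Phi(\beta)=\mathbb E\,g(X_\beta)$. This function is non-decreasing.

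**Step 3: The clairvoyant agent.** On each level-$\ell$ block, choose $b_\ell$ to be the majority of its $n/2$ signs, with ties resolved as $+1$.

The second and fourth moments show that a sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/3}$. By symmetry, each active product $\sigma_\ell(t)b_\ell$ has the same mean, which is at least $\beta_n=1/(2\sqrt n)$. The products at different levels are independent. Step 1 and Lemma 4(ii) give

$$\mathbb E\,\mathcal U^*\ge\Phi(\beta_n)-C/\Gamma.\tag{17}$$

**Step 4: The causal agent.** Assume $L\le F\le\Gamma$. Fix $t$, and let $t_0\le\dots\le t_{L-1}$ be the starts of the epochs that contain $t$. Put $\tilde b_\ell(t)=b_\ell(t_\ell)$, where $b(\cdot)$ is the agent's label.

By Lemma 4(i), $\tilde b_\ell(t)$ depends only on the seed and on signs of epochs that began before $t_\ell$. Thus $\sigma_\ell(t)$ is independent of $\tilde b_0,\dots,\tilde b_\ell$ and $\sigma_0,\dots,\sigma_{\ell-1}$ jointly. The active products $\sigma_\ell\tilde b_\ell$ are therefore independent uniform signs, and

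$$\frac1T\,\mathbb E\int_0^Tg\Big(\sum_\ell\sigma_\ell\tilde b_\ell\Big)dt=\Phi(0).$$

Let $J(t)$ count the active levels with $b_\ell(t)\ne\tilde b_\ell(t)$. Then

$$g_{b(t)}(t)\le g\Big(\sum_\ell\sigma_\ell\tilde b_\ell\Big)+\frac{2J(t)}{\sqrt L}.$$

A level is counted in $J(t)$ only if its bit changed during its current epoch. Consider a label change that alters some active bit, and let $\ell$ be the smallest such level. This change contributes at most $\sum_{m\ge\ell}\tau_m/n\le2\tau_\ell/n$ to $\int J$. By (16), Lemma 5 applies to its transit with $a_j=\tau_\ell$. A first docking contributes at most $2/n$.

Since $\max_b|\xi_b^{(k)}|\le\sum_\ell|A_\ell^{(k)}|$, we have $\int\Psi\le C(FL+L^2)T\le CFLT$. Hence

$$\frac1T\int_0^TJ\,dt\le\frac2n+\frac Cn\,\vartheta^{1-\frac1{2k}}(FL)^{\frac1{2k}}.$$

In Lemma 4(iii), omitting the undocked times removes at least $g_0\vartheta T$ from $\int_0^Tg_{b(t)}dt$. With $\chi=FL/(n\sqrt L)^{2k}$, we conclude that

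$$\mathbb E\,\mathcal U\le\Phi(0)+\max_{0\le\vartheta\le1}\Big\{C\chi^{\frac1{2k}}\vartheta^{1-\frac1{2k}}-g_0\vartheta\Big\}+\frac4{n\sqrt L}+\frac C\Gamma.\tag{18}$$

In both parts below, we may increase $F$ to the stated value. Recall that $L\ge c\log\Lambda$.

**Step 5: Part (a).** Fix a large $a\ge72$ and assume $L\ge a^4$. Put $n=4\lceil L/a^4\rceil$, so that $\beta_n\ge a^2/(6\sqrt L)$. Let $g(x)$ be $x/\sqrt L-a$ clipped to $[0,1]$. Chebyshev's inequality gives $\Phi(0)\le a^{-2}$.

With probability at least $1-4/L$, we have $K'\ge L/4$. Given such a value of $K'$, the sum $X_{\beta_n}$ has mean at least $3a\sqrt L$ and variance at most $L$. Hence $\Phi(\beta_n)\ge1-4/L-a^{-2}$.

Take $F=c_1L^{3k-1}$. Then $\chi\le c_1a^{8k}$, and $L\le F\le\Gamma$ for large $\Lambda$. Choose first $a$ large, then $c_1$ small, and then $\Lambda$ large. By (17) and (18), $\mathbb E(\mathcal U^*-\mathcal U)\ge1-\varepsilon$.

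Some fixed choice of the signs therefore has $\mathcal U^*-\mathbb E\,\mathcal U\ge1-\varepsilon$, where the expectation is now over the seed alone. Both utilities lie in $[0,1]$, which proves (a).

**Step 6: Part (b).** Let $\Gamma^{-1/(8k)}\le\varepsilon\le1/1024$. Put $\varepsilon_1=1024\varepsilon$ and $n=4\lceil L/\varepsilon_1^2\rceil$. Then

$$\frac{\varepsilon_1}{6\sqrt L}\le\beta_n\le\frac1{\sqrt L}.$$

Let $g(x)$ be $\frac34+x/(16\sqrt L)$ clipped to $[\frac12,1]$. It is linear for $|x|\le4\sqrt L$.

Given $K'\ge1$, the derivative of $\mathbb E\,g(X_\beta)$ with respect to $\beta$ is $\frac{K'}2\mathbb E[g(X'+1)-g(X'-1)]$, where $X'$ is the sum of $K'-1$ of the signs. For $0\le\beta\le1/\sqrt L$, Chebyshev's inequality gives $\mathbb P(|X'|\le3\sqrt L)\ge3/4$. Hence $\Phi'(\beta)\ge3\sqrt L/128$, and

$$\Phi(\beta_n)-\Phi(0)\ge\varepsilon_1/256=4\varepsilon.$$

Since $g_0=1/2$, Young's inequality bounds the maximum in (18) by

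$$C\chi\le CF\varepsilon^{4k}/L^{3k-1}.$$

This is at most $\varepsilon$ for $F=c_1L^{3k-1}\varepsilon^{-(4k-1)}$ with $c_1$ small. For large $\Lambda$ we have $n\le\Gamma$ and $L\le F\le\Gamma$, and the remaining error terms in (17) and (18) add up to less than $\varepsilon$. Thus $\mathbb E(\mathcal U^*-\mathcal U)>\varepsilon$. Fixing the signs proves (b). ∎

#### 7) Proof of Theorem 3

Use the stationary sites $\xi_b=b\,\Gamma^{-2k}$, $b=1,\dots,\Gamma$, and slots of length $h=\Gamma^{-4}$. In each slot, give value $0$ to the agent's label at the start of the slot, and value $1$ to every other site. The policy is deterministic, so by Lemma 4(i) this rule defines a fixed scenario by induction over the slots.

Lemma 5 with $a_j=\Gamma^{-2}$ shows that the label changes at most $C\Gamma^3T$ times. In a slot without a change, $g_{b(t)}=0$. Lemma 4(iii) therefore gives $\mathcal U\le C/\Gamma$.

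Some site has value $0$ in at most a fraction $1/\Gamma$ of the slots. The clairvoyant agent moves there from rest to rest in time $1/\Gamma$ and stays. Its fuel and its displacement are both at most $C\Gamma^{1-2k}\le1$. Hence $\mathcal U^*\ge1-C/\Gamma$. ∎

#### 8) Proof of Theorem 4

A bundle is an integer vector of dimension $2kdL$ with squared norm at most $L/\varepsilon$. The number of bundles is therefore at most

$$e^L\Big(\sum_{m\in\mathbb Z}e^{-\varepsilon m^2}\Big)^{2kdL}\le(C/\varepsilon)^{kdL}.$$

There is one weight for each nonempty prefix, which gives the bound on $K$.

By (6), the $M$ numbers $m_{ij}$ suffice as a message. Each integral in (6) is computed by expanding a polynomial in $O(N^2)$ operations. All positions, scores and messages then follow from a constant number of passes through the prefix tree, in $O(MK)$ operations. ∎
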